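\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{\mathsf{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The fastest memoryless learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60J20, 68Q32, 91E40, 52A41}
\keywords{learning theory, memoryless learner, Markov processes,
finite automata, convex functions, iterated logarithm}

\begin{abstract}
A learner looking for one of $n$ concepts is memoryless if it retains
nothing but its current guess. Komarova and Rivin found the learning
time of one such learner, which guesses at random after every error. We
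find the learning time of the best one, up to a power of the iterated
logarithm $\log^* n$. When all overlaps between concepts equal $a$, this
time is $n\,a^{(1+o(1))\log^* n}$. For uniformly distributed overlaps we
obtain the exact asymptotics. The main lower bound rests on a theorem
about Markov chains with few states: the increments of a slowly drifting
vector-valued function stay close to subspaces of bounded dimension.
\end{abstract}
\maketitle

In the model of language acquisition studied by Komarova and Rivin
\cite{kr,kr1}, a teacher has in mind one of $n$ concepts and utters
random words consistent with it. Every other concept is consistent with
a given word with some probability, called its \emph{overlap}. The
overlaps are independent, with a common distribution $F$ on $[0,1)$. As
in Rivin's analysis of the batch learner \cite{ri}, we assume that
different concepts are consistent with a word independently. The details
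are in section \ref{model}.

A learner is \emph{memoryless} if its next guess depends only on its
present guess, on the present word, and on chance. This restriction has
a long history in the theory of language acquisition \cite{wc,gw,nb}.
The learner of \cite{kr} keeps its guess until it is refuted, and then
draws a new one blindly. If the density of $F$ satisfies
\begin{equation}\label{density}
F'(1-x)\sim\gamma x^\beta\quad(x\to0),\qquad \gamma>0,\quad\beta>-1,
\end{equation}
it needs about $n$, $n\log n$ or $n^{1/(1+\beta)}$ words, according as
$\beta$ is positive, zero or negative. There are many other rules. The
new guess might be required to fit the word just heard, as in \cite{gw},
and the choice of a guess can even be used to pass information to the
next step. So we ask:
\begin{quote}
\emph{How many words does the best memoryless learner need?}
\end{quote}
Write $\log^*n$ for the number of times the natural logarithm must be
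applied to $n$ to get a number not exceeding $1$.

\begin{itheorem}\label{main}
Fix $0<\Delta<1$, and let $N^*_\Delta$ be the least number of words after
which some memoryless learner holds the right guess with probability at
least $1-\Delta$. Put $L=\log^*n$. There are positive constants $c,C$,
depending on $F$ and $\Delta$, such that for large $n$:
\begin{itemize}
\item if all the overlaps are equal to $a\in(0,1)$, then
$$c\,L^{-3}\,n\,a^{L}\le N^*_\Delta\le C\,L\,n\,a^{L};$$
\item if \eqref{density} holds with $\beta>0$, then
$$c\,L^{-\beta-4}\,n\le N^*_\Delta\le C\,n;$$
\item if \eqref{density} holds with $\beta=0$, as it does for uniform
overlaps, then
$$N^*_\Delta=(1-\Delta+o(1))\,\gamma\,n\log n;$$
\item if \eqref{density} holds with $\beta<0$, then
$$c\,n^{1/(1+\beta)}\le N^*_\Delta\le C\,n^{1/(1+\beta)}.$$
\end{itemize}
\end{itheorem}

The first case is the symmetric model of \cite{nkn}. A learner which
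could always draw its new guess among the concepts fitting the last $k$
words would need about $na^k$ words. Thus a memoryless learner can act as
if it remembered about $\log^*n$ words, and no more. In the second case
blind guessing is optimal up to a power of $\log^*n$; we have not been
able to decide whether it is optimal up to a constant. In the third case
the optimum is attained by trying the concepts in turn. The fourth case
is easy, and is included for completeness.

The closest earlier lower bounds come from information theory. The
method introduced by Shamir \cite{sh} for the related ``hide-and-seek''
problem gives the order $n/\log n$ for a learner with $n$ states; see
\cite{ghps} for recent tradeoffs of this kind. Such methods apply equally
well to learners with a free clock, and so cannot give Theorem
\ref{main}. Indeed, with a clock and equal overlaps one can screen
successive blocks of $\frac12\log_2n$ concepts, spending $O(\log\log n)$
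words on each. Learning without a clock goes back to Hellman and Cover
\cite{hc}, and is surveyed in \cite{bos}. Bounded memory with an
adversarial teacher is studied in \cite{kmsv}. Our lower bound (Theorem
\ref{lower}) holds for all finite automata without a clock. The first two
sections develop the tools for it.

Throughout, $|x|$ is the Euclidean norm, $|x|_1$ is the $\ell^1$ norm, and
$\|Y\|_q=(\E|Y|^q)^{1/q}$. The letters $c,C$ denote positive constants
which may change from line to line. In sections \ref{convex} and
\ref{slowsec} they are absolute.

\section{Convex functions and finite sets}\label{convex}

We need a convex function which has a kink at each point of a given
finite set, in all but a few directions. The dimension of the ambient
space must not enter the estimates.

\begin{lemma}\label{kink}
Let $K\ge2$ and $d\ge1$, and let $y_1,y_2,\dots$ be at most $K$ distinct
points of a Euclidean space. There are a convex function $\Theta$ with
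Lipschitz constant at most $C\sqrt{\log K}$, vectors $z_j$ with
$|z_j|\le\sqrt{2\log K}$, and subspaces $E_j$ of dimension at most $d$,
such that for all $j$ and all $y$,
$$\Theta(y_j+y)\ge\Theta(y_j)+\langle z_j,y\rangle
+cK^{-1/d}\dist(y,E_j).$$
\end{lemma}

\begin{proof}
We begin with the familiar partition of a measure into convex cells of
equal mass (compare \cite{aha}). Let $Z$ be a standard Gaussian vector.
Minimize $\E\max_j(\langle Z,y_j\rangle-t_j)$ over the hyperplane
$\sum t_j=0$. This function is at least $\max_j(-t_j)$, so the minimum
exists. Its partial derivatives are $-\Prob(Z\in D_j)$, where
$$D_j=\{z:\ t_k-t_j\ge\langle z,y_k-y_j\rangle\text{ for all }k\}.$$
At the minimum, therefore, all the cells $D_j$ have the same probability,
which is at least $1/K$.

Condition $Z$ to lie in $D_j$. Let $z_j$ be its mean and $s_1,s_2,\dots$
the eigenvalues of its covariance. The conditional law has relative
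entropy at most $\log K$ with respect to the law of $Z$. Since the
Gaussian law maximizes entropy for a given covariance,
$$|z_j|^2+\sum_\alpha(s_\alpha-1-\log s_\alpha)\le2\log K.$$
This bounds $|z_j|$. It also shows that at most $d$ eigenvalues are less
than $e^{-1}K^{-2/d}$. Let $E_j$ be the span of their eigenvectors.

Under the conditional law, $W=\langle Z-z_j,y\rangle$ is centered and
log-concave, with variance at least $e^{-1}K^{-2/d}\dist(y,E_j)^2$. A
log-concave variable satisfies $\E|W|\ge c\|W\|_2$ (see \cite{bo}), and a
centered variable takes values at least $\frac12\E|W|$. Taking
$y=y_k-y_j$ and using the definition of $D_j$, we get
\begin{equation}\label{pairs}
t_k\ge t_j+\langle z_j,y_k-y_j\rangle+cK^{-1/d}\dist(y_k-y_j,E_j).
\end{equation}
Now put
$$\Theta(x)=\max_j\big[t_j+\langle z_j,x-y_j\rangle
+cK^{-1/d}\dist(x-y_j,E_j)\big].$$
By \eqref{pairs} we have $\Theta(y_k)=t_k$, and the lemma follows.
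\end{proof}

\section{Statistics of slow functions}\label{slowsec}

Let $P$ be an irreducible stochastic matrix on at most $S$ states, $\pi$
its stationary distribution, and $M_0,M_1,\dots$ the stationary chain.
For a function $W$ of the state, $\pi(W)$ is its mean, and
$\partial W=W(M_1)-W(M_0)$. We write $\E_m$ for expectation given
$M_0=m$. By stationarity,
\begin{equation}\label{energy}
\E|W(M_t)-W(M_0)|^2=2\pi\big(\langle W,W-P^tW\rangle\big).
\end{equation}

\begin{theorem}\label{slow}
Let $R\ge100$ be an integer, and let $U$ be a function of the state with
values in $[0,1]^I$, where $I$ is finite. Suppose that all entries of
$h=U-PU$ are at most $2/R$ in absolute value, and that
$\pi(|h|_1)\le R^{1/100}$. Then, after at most $2S/R^2$ coordinates have
been discarded, there is a function $Y$ of $(M_0,M_1)$ which takes at most
$R^C$ values for each value of $M_0$ and satisfies
$$\|\partial U-Y\|_{4/3}\le CR^{-1/40}.$$
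\end{theorem}

The number of values of $Y$ depends neither on $S$ nor on $I$. The
underlying reason is that following $k$ independent random walks for $R$
steps requires $R^{ck}$ states, a fact due to Braverman, Garg and
Woodruff \cite{bgw}. We need a version which holds locally in the state
space and on all time scales at once. We obtain it by testing the chain
against a convex function, in the manner of Krylov's estimate for
diffusions \cite{kry}. Hino's bound on the martingale dimension of
fractals \cite{hi} is a continuous analogue.

\begin{proof}
Put $D=R^{1/100}$ and $r_l=R^{2^l}$ for $l\ge0$. Let
$$U_0=U,\qquad U_l=\frac1{r_l}\sum_{t<r_l}P^tU\quad(l\ge1),\qquad
w_l=U_l-U_{l+1}.$$
For $l\ge1$ the drift $h_l=U_l-PU_l$ equals $(U-P^{r_l}U)/r_l$, and it is
also an average of the functions $P^th$. So for every $l\ge0$ its entries
are at most $2/r_l$ in absolute value, and $\pi(|h_l|_1)\le D$. Also
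$\pi(|U-P^tU|_1)\le tD$. With \eqref{energy} this gives
\begin{equation}\label{three}
\begin{gathered}
\pi(|h_l|^2)\le 2D/r_l,\qquad \pi(|w_l|_1)\le2r_l^2D,\\
\E|U_l(M_t)-U_l(M_0)|^2\le2tD.
\end{gathered}
\end{equation}

\emph{Discarding coordinates.} Fix $l$, and write $r=r_l$, $w=w_l$. Call
a state $m$ \emph{regular} if $|w(m)|_1\le r^3$. The other states have
total probability at most $2D/r$. A regular state \emph{marks} the
coordinate $i$ if $|w_i(m)|\ge r^{-3}$, so it marks at most $r^6$
coordinates. Discard the coordinates marked by more than $r^8$ states.
There are at most $S/r^2$ of them, and so at most $2S/R^2$ for all $l$
together. From now on all vectors are restricted to the remaining
coordinates. The bounds \eqref{three} still hold.

For regular $m$ let $A(m)$ be the set of regular $m'$ with
$\langle w(m),w(m')\rangle>2$, and for other $m$ let $A(m)$ be empty. If
two regular states mark no remaining coordinate in common, this inner
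product is at most $2r^3r^{-3}=2$. Hence $A(m)$ has at most $K=r^{14}$
elements.

Let $d=500$, and define
$$e_l(m)=\min_{\dim E\le d}\E_m\dist(\partial U_l,E).$$
Put $s=r^{1/4}$, and call $m$ \emph{deep} (at scale $l$) if
$|w(m)|\ge s$.

\emph{Deep states.} Let $\tau=\lceil s\rceil$. Given $M_0$, apply Lemma
\ref{kink} to the points $U_l(m)$ with $m\in A(M_0)$. At time $t$ the
conditional expected increment of $\Theta(U_l(M_t))$ is at least
$$cK^{-1/d}e_l(M_t)\one_{\{M_t\in A(M_0)\}}-C\sqrt{\log K}\,|h_l(M_t)|.$$
(Outside $A(M_0)$ we only use convexity and the Lipschitz bound.) Sum
over $t<\tau$, and use \eqref{three} and
$K^{1/d}\sqrt{\log K}\le Cr^{1/32}$. The result is
$$\frac1\tau\sum_{t<\tau}\E\big[e_l(M_t);\,M_t\in A(M_0)\big]
\le Cr^{1/32}\big(\sqrt{D/\tau}+\sqrt{D/r}\big)\le Cr^{-1/16}.$$
Suppose that $M_t$ is deep, that $M_0$ and $M_t$ are regular, and that
$|w(M_t)-w(M_0)|\le s/2$. Then
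$\langle w(M_0),w(M_t)\rangle\ge s^2/2>2$, so $M_t\in A(M_0)$. By
\eqref{three} and Chebyshev's inequality it follows that, for $t<\tau$,
$$\Prob\big(M_t\text{ is deep},\ M_t\notin A(M_0)\big)\le CD/s.$$
Since $\pi(e_l^2)\le2D$, this event contributes at most $CD/\sqrt s$ to
the expectation of $e_l(M_t)$. Therefore
\begin{equation}\label{deep}
\E\big[e_l(M_0);\,M_0\text{ deep at scale }l\big]\le Cr_l^{-1/16}.
\end{equation}

\emph{The other states.} The function $\phi(x)=\sqrt{s^2+|x|^2}$ is
convex and $1$-Lipschitz, and its Hessian is at least $c/s$ on the ball
$|x|\le2s$. So for $|x|\le s$,
$$\phi(x+y)-\phi(x)-\langle\nabla\phi(x),y\rangle\ge c\min(|y|^2/s,|y|).$$
Since $\E\phi(w(M_1))=\E\phi(w(M_0))$, we obtain
$$\E\big[\min(|\partial w|^2/s,|\partial w|);\,M_0\text{ not deep}\big]
\le C\pi(|h_l-h_{l+1}|)\le C\sqrt{D/r}.$$
Applying the Cauchy--Schwarz inequality where $|\partial w|\le s$, we get
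\begin{equation}\label{shallow}
\E\big[|\partial w_l|;\,M_0\text{ not deep at scale }l\big]
\le CDr_l^{-1/8}\le Cr_l^{-1/16}.
\end{equation}

\emph{Conclusion.} For every state $m$ and every $l$,
$$e_0(m)\le e_l(m)+\sum_{k<l}\E_m|\partial w_k|.$$
Take for $l$ the first scale at which $m$ is deep. If there is none, let
$l\to\infty$; then $e_l(m)\to0$, because $U_l$ tends to a constant.
Summing \eqref{deep} and \eqref{shallow} over the scales gives
$\pi(e_0)\le CR^{-1/16}$.

In a subspace attaining $e_0(m)$, choose a $1/R$-net of the ball of radius
$R$ which contains the origin and has at most $R^C$ points. Given
$M_0=m$, let $Y$ be the point of this net nearest to $\partial U$. The
error never exceeds $|\partial U|$, so its $L^2$ norm is at most
$\sqrt{2D}$. Its $L^1$ norm is at most
$\pi(e_0)+1/R+2D/R\le CR^{-1/16}$. The inequality
$\|\cdot\|_{4/3}\le\|\cdot\|_1^{1/2}\|\cdot\|_2^{1/2}$ finishes the proof.
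\end{proof}

\section{Two memoryless learners}

\subsection{The model}\label{model}
The concepts are numbered $1,\dots,n$. We identify a word with the vector
$X\in\{0,1\}^n$ which records the concepts consistent with it. The
numbers $a_1,\dots,a_n$ are drawn independently from $F$, and the
teacher's concept $\theta$ is uniform and independent of them. Given all
these, the words are independent and have independent coordinates, with
$X_\theta=1$ and $\Prob(X_i=1)=a_i$ for $i\ne\theta$.

A \emph{learner} consists of a finite set of states, an initial
distribution $\mu$, a guess attached to each state, and a rule giving the
distribution of the next state in terms of the present state and the
present word. The rule may depend on $n$, $F$ and $\Delta$, but not on the
time, on $\theta$, or on the realized overlaps. The learner is
\emph{memoryless} if its states are the $n$ guesses themselves.

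Given the overlaps and a number of words $N\ge1$, let $p_i$ be the
probability that the guess after $N$ words is $i$ when $\theta=i$. Note
that \emph{$p_i$ does not depend on $a_i$}. The probability of success in
Theorem \ref{main} is $\frac1n\sum_i\E p_i$.

\subsection{Enumeration}\label{enum}
Gold's learner \cite{go} starts with concept $1$ and passes from $i$ to
$i+1$ when $i$ is refuted. It is memoryless. Since $\theta$ is uniform,
its learning time has the same distribution as that of learning with
full memory in \cite{kr}. This time is a sum of $\theta-1$ independent
lifetimes, each with tail
$$m_t=\int a^t\,dF(a)\sim\gamma\,\Gamma(1+\beta)\,t^{-1-\beta}.$$
The probability that the sum exceeds $N$ is at most
$(n/N)\sum_{t<N}m_t$. This gives the upper bounds of Theorem \ref{main}
for $\beta>0$ and for $\beta<0$. For $\beta=0$, a sum of $k$ lifetimes
divided by $\gamma k\log k$ tends to $1$ in probability (truncate at
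$k\log k$ and use Chebyshev's inequality). So the learning time divided
by $\gamma n\log n$ is asymptotically uniform on $[0,1]$, which gives the
upper bound in that case too.\footnote{The factor $(1-\Delta)^2/2$ which
appears for full memory in \cite{kr} is that of a truncated mean. Here we
need the quantile.}

Given all of the first $N$ words, $\theta$ is uniform among the concepts
not yet refuted. The number of these other than $\theta$ is binomial with
parameters $n-1$ and $m_N$. So no learner of any kind succeeds with
probability above $1/(nm_N)$. This completes the case $\beta<0$.

\subsection{A faster learner}
Suppose that all overlaps equal $a$. Among many blocks of $c\log n$
concepts, a word typically leaves some block entirely unrefuted. Inside
that block, the next word leaves a block of $c\log\log n$ concepts
unrefuted, and so on. There are far fewer blocks than concepts, so a small
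fraction of the guesses can serve as names for them.

To be precise, let
$$k_0=1,\qquad b_j=\lceil2^{j+4}\Delta^{-1}a^{-k_j}\rceil,\qquad
k_{j+1}=b_jk_j,$$
and let $\ell$ be the largest index with $k_{\ell+1}\le\sqrt n$. Since
$k_{j+1}\le e^{Ck_j}$, we have $L-C\le\ell\le L+C$. Set aside
$\lceil\Delta n/4\rceil$ concepts. Divide the others into blocks of size
$k_\ell$, ignoring the remainder, and successively divide each block of
size $k_{j+1}$ into $b_j$ blocks of size $k_j$. Add a root above the
largest blocks; it has at least $b_\ell$ children. We obtain a tree whose
leaves are concepts. It has at most $1+2n/k_1\le\Delta n/4$ internal
vertices, and we label these by distinct concepts from those set aside.

The learner starts with the label of the root, and never changes a guess
which fits the word. When the label of an internal vertex is refuted, it
moves to a uniformly random child all of whose leaves fit the present
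word. If there is no such child, or if the refuted guess is not the label
of an internal vertex, it returns to the root.

Suppose that $\theta$ is a leaf; this fails with probability
$\Delta/4+o(1)$. Consider an ancestor of $\theta$ having $b$ children of
size $k_j$. The refutation of its label is independent of the coordinates
of the leaves. By Jensen's inequality, the child containing $\theta$ is
chosen with probability at least
$$\frac{a^{k_j-1}}{1+ba^{k_j}}\ge\frac1{ab\,(1+2^{-j})}.$$
So a descent from the root ends at $\theta$ with probability at least
$e^{-2}a^{-\ell-1}/n$. Each descent involves at most $\ell+2$ wrong
guesses, and each of these is held for $1/(1-a)$ words on average. The
expected learning time is thus at most $CLna^L$. Markov's inequality gives
the upper bound in the first case of Theorem \ref{main}.

This argument does not extend to random overlaps, for the descent then
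favors the blocks whose overlaps happen to be unusually large.

\section{A bound for all learners}

\begin{theorem}\label{lower}
Let $n\ge3$, $L=\log^*n$, and $0<a_*\le a<1$. Fix the overlaps, and let $G$
be a nonempty set of concepts with $a_i\ge a$ for all $i\in G$. Suppose
that a learner has at most $S$ states, where $S\ge n$, and that after $N$
words $\sum_{i\in G}p_i\ge p|G|$, where $p>0$. Then
$$N\ge\frac{c\,|G|\,a^L}{L^2\big(L+\log(S/|G|)\big)},$$
where $c$ depends only on $p$ and $a_*$.
\end{theorem}

Taking $S=|G|=n$ gives the lower bound for equal overlaps. For $\beta>0$
take $a=1-1/L$ and $G=\{i:a_i\ge a\}$, and let
$\varphi=\Prob(a_1\ge a)\ge cL^{-1-\beta}$. Since $p_i$ is independent of
$a_i$, a successful learner has
$\E\sum_{i\in G}p_i\ge(1-\Delta)n\varphi$. The variable $|G|$ is binomial
with mean $n\varphi\to\infty$. So for some choice of the overlaps
$\sum_{i\in G}p_i\ge(1-\Delta)n\varphi/2$ and $|G|\le2n\varphi$. Theorem
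\ref{lower} then gives $N\ge cnL^{-\beta-4}$.

Here is the plan of the proof. We compare the teacher $\theta=i$ with
\emph{noise}, meaning words in which every coordinate $X_j$ has mean
$a_j$. By occasionally killing the learner, we make sure that teacher $i$
raises the frequency of no state by more than a factor $2a^{-L}$. A
surviving learner then seldom guesses $i$, and it remains to show that
killing is rare. For each $i$ we shall find at most $L$ nested sets of
states in which the learner has, in effect, singled out $i$. This leaves
two questions.
\begin{quote}
\textbf{Question 1.} How much does the learner gain on the steps which
enter these sets?
\end{quote}
\begin{quote}
\textbf{Question 2.} How much does it gain on all the other steps?
\end{quote}
Lemma \ref{entr} shows that each set is worth a factor of about $1/a$.
Lemma \ref{rest} answers the second question by means of Theorem
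\ref{slow}. In the rest of this section, constants depend only on $p$ and
$a_*$.

\subsection{Restarting and killing}
Let $T$ be the transition matrix of the learner under noise, and $T_i$
its transition matrix when $\theta=i$. Put
$$\lambda=1/a,\qquad\rho=\frac1{N+1},\qquad\Phi=\rho|G|,$$
and $Q=(1-\rho)T$, $Q_i=(1-\rho)T_i$. We must bound $\Phi$ from above, so
we may assume that $\Phi\ge1$.

Let $P$ be the chain which follows $T$ with probability $1-\rho$ and
otherwise restarts from $\mu$. We keep only the states which can be
reached from $\mu$. Then $P$ is irreducible, and no other states are
reached under a teacher $i\in G$, since $T_i\le\lambda T$. We use the
notation of section \ref{slowsec} for this chain. From
$\pi Q=\pi-\rho\mu$ and \eqref{energy} we get, for any function
$0\le w\le1$,
\begin{equation}\label{basic}
\pi(w-Qw)=\rho\mu(w)\in[0,\rho],\qquad
\E(\partial w)^2\le2\pi\big(w(w-Qw)\big).
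\end{equation}
Let $X$ be the word heard between $M_0$ and $M_1$, let $\chi$ be the
indicator that no restart occurs at this step, and let $\xi_i=X_i/a_i-1$
for $i\in G$. Given $M_0$, the $\xi_i$ are independent and centered, with
$0\le1+\xi_i\le\lambda$. Moreover
$$Qw(m)=\E_m[\chi w(M_1)],\qquad Q_iw(m)=\E_m[(1+\xi_i)\chi w(M_1)].$$

We choose a tower of scales:
$$R_0=1,\qquad R_1=\big\lceil(2L\Phi S/|G|)^{C_0}\big\rceil,\qquad
R_{k+1}=\big\lceil\exp R_k^{1/40}\big\rceil\quad(k\ge1).$$
The constant $C_0\ge100$ is so large that $R_1\ge12/p$ and, for $k\ge1$,
$R_{k+1}\ge R_k^2$ and $R_{k+1}^{1/80}\ge\exp R_k^{1/80}$. Let $\ell$ be the
number of $k\ge1$ with $R_k\le N$. Since $N<n$, we have $\ell\le L$. Put
$$\eta=\frac1{4(\ell+1)},\qquad
\Lambda_j=\frac1{1-2\eta}\Big(\frac{\lambda-\eta}{1-2\eta}\Big)^{\ell-j}
\quad(0\le j\le\ell).$$
Then $1<\Lambda_\ell<\dots<\Lambda_0\le2\lambda^L$, and
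\begin{equation}\label{levels}
1+(\lambda-1+\eta)\sum_{j<k\le\ell}\Lambda_k=(1-2\eta)\Lambda_j.
\end{equation}

Fix $i\in G$; we omit it from the notation until section \ref{restsec}.
By Brouwer's theorem there are nonnegative functions $g,\hat g$ of the
state such that
\begin{equation}\label{balance}
\begin{gathered}
\pi(m')\hat g(m')=\rho\mu(m')+\sum_m\pi(m)g(m)Q_i(m,m'),\\
g=\min\Big\{\hat g,\ \min_{0\le j\le\ell}
\max\big(\Lambda_j,(1-1/R_j)\hat g\big)\Big\}.
\end{gathered}
\end{equation}
Let $\kappa=\hat g-g$ and $q=\kappa/\hat g$, with $q=0$ where $\hat g=0$.
The second line of \eqref{balance} has the following consequences.
\begin{itemize}
\item[(a)] Everywhere $g\le\Lambda_0$. Where $g>\Lambda_j$, we have
$\kappa\ge q\ge1/R_j$.
\item[(b)] If $q>0$, and $j\le\ell$ is the largest index with
$q\le1/R_j$, then $g\ge\Lambda_j$. Indeed, the minimum is attained at an
index $k$ with $q\le1/R_k$, and $g\ge\Lambda_k\ge\Lambda_j$.
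\end{itemize}

Run the learner with teacher $i$. At each visit to a state $m$, kill it
with probability $q(m)$; if it survives, stop it with probability $\rho$.
The expected numbers of visits are the unique solution of a linear
system, which by \eqref{balance} is solved by $\pi\hat g/\rho$. Hence the
probability of being killed is $\pi(\kappa)/\rho$, and in particular
$\pi(\kappa)\le\rho$. The expected number of surviving visits to $m$ is
$\pi(m)g(m)/\rho$. Since $(1-\rho)^N\ge1/e$, it follows that
\begin{equation}\label{success}
\rho\,p_i\le e\,\pi(\kappa)+e\Lambda_0\,\pi\{\text{states with guess }i\}.
\end{equation}

\subsection{Entrances}
Let $u(m)$ be the probability of being killed under the same rules when
the learner starts at $m$ and hears only noise. Then $u=q+(1-q)Qu$, and
so
$$f:=u-Qu=q(1-Qu)$$
satisfies $0\le f\le q$, $\pi(f)\le\rho$, and $u=\sum_{t\ge0}Q^tf$. We now
separate the part of $u$ which is due to prompt killing. For
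$1\le j\le\ell$ let
$$f_j=f\one_{\{q>1/R_j\}},\qquad V_j=\sum_{t\ge0}(1-1/R_j)^tQ^tf_j,\qquad
v_j=(V_j-1/R_j)_+,$$
and let $v_0=0$. Then $V_j\le u$ and $v_0\le v_1\le\dots\le v_\ell\le u$.
Also
\begin{equation}\label{Vj}
V_j-QV_j=f_j-\frac{QV_j}{R_j},\qquad\pi(V_j)\le R_j\rho,\qquad
v_j-Qv_j\le f_j.
\end{equation}
For the last inequality, use $Qv_j\ge QV_j-1/R_j$ at the states where
$v_j>0$. Since $\pi(v_j-Qv_j)\ge0$, this inequality implies
\begin{equation}\label{inflow}
\pi\big(\one_{\{v_j=0\}}Qv_j\big)\le\pi(f_j).
\end{equation}

The nested sets promised above are
$$B_j=\{v_j>0\}\cup\{g>\Lambda_j\},\qquad B_1\subset\dots\subset B_\ell.$$
By (a), \eqref{Vj} and Markov's inequality,
\begin{equation}\label{Bsmall}
\pi(B_j)\le2R_j^2\rho.
\end{equation}
Let $J(m)$ be the largest $j$ with $m\notin B_j$, or $0$ if there is none.
Define
$$\hat u=\chi\cdot(u-v_{J(M_0)})(M_1),\qquad b(m)=Qv_{J(m)}(m).$$
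Thus $\hat u$ is the next value of $u$ with the contribution of entrances
removed, and $b$ is the mean of what has been removed. Finally, let
$\psi(x)=x-\eta x^2/2$ for $0\le x\le1$, and
$$\sigma(m)=\E_m[\xi_i\psi(\hat u)]-\frac\eta2\Var_m\hat u.$$

\begin{lemma}\label{entr}
We have $\eta\,\pi(\kappa)\le\pi(g\sigma)$.
\end{lemma}

\begin{proof}
Note that $\psi(0)=0$, $1-\eta\le\psi'\le1$, and $\E_m\hat u=u-f-b$. So at
every state $m$,
\begin{align*}
Q_i\psi(u)&\le\E_m[(1+\xi_i)\psi(\hat u)]+\lambda b
=\sigma+\psi(u-f-b)+\lambda b\\
&\le\psi(u)+\sigma-(1-\eta)f+(\lambda-1+\eta)b.
\end{align*}
Multiply the first line of \eqref{balance} by $\psi(u(m'))$ and sum over
$m'$. Since $\rho\mu(\psi(u))\le\rho\mu(u)=\pi(f)$, we get
$$\pi(\kappa\psi(u))+(1-\eta)\pi(gf)
\le\pi(g\sigma)+\pi(f)+(\lambda-1+\eta)\pi(gb).$$
Where $J=k\ge1$ we have $g\le\Lambda_k$ and $v_k=0$. Hence, by
\eqref{inflow}, $\pi(gb)\le\sum_{k=1}^\ell\Lambda_k\pi(f_k)$. At a state
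where $f>0$, take $j$ as in (b). There $f_k=f$ for $k>j$ and $f_k=0$ for
$k\le j$, so \eqref{levels} gives
$$f+(\lambda-1+\eta)\sum_{k=1}^\ell\Lambda_kf_k
=(1-2\eta)\Lambda_jf\le(1-2\eta)gf.$$
Therefore $\pi(\kappa\psi(u))+\eta\pi(gf)\le\pi(g\sigma)$. It remains to
observe that $\psi(u)\ge\eta u$ and
$gf=\kappa(1-q)(1-Qu)=\kappa(1-u)$.
\end{proof}

\subsection{The remaining steps}\label{restsec}
We now consider all $i\in G$ together, and restore the index $i$.

\begin{lemma}\label{rest}
There is a set $G'\subset G$ with $|G\setminus G'|\le6|G|/R_1$ such that
$$\sum_{i\in G'}\pi(g_i\sigma_i)\le C\Lambda_0\eta^{-1}\log R_1.$$
\end{lemma}

\begin{proof}
Fix $1\le k\le\ell$ and write $R=R_k$. Recall that $\rho\le1/R$,
$S\le R|G|$ and $2L\Phi\le R^{1/100}$. We claim that, after at most
$3|G|/R$ concepts have been discarded, the vector $\hat u=(\hat u_i)$
satisfies
\begin{equation}\label{approx}
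\|\hat u-Z_k\|_{4/3}\le CR_k^{-1/40}
\end{equation}
for some function $Z_k$ of $(M_0,\chi,M_1)$ taking at most $R_k^C$ values
for each value of $M_0$.

For a given $i$, put $j=J_i(M_0)$ and $j'=\max(j,k)$. Then $\hat u_i$ is
$\chi$ times the value at $M_1$ of
\begin{equation}\label{split}
(u_i-V_{i,j'})+\min(V_{i,j'},1/R_{j'})+(v_{i,j'}-v_{i,j}).
\end{equation}
We approximate the three terms in turn.

\emph{The first term is slow.} Let $U$ have the coordinates $u_i-V_{i,t}$,
for $i\in G$ and $k\le t\le\ell$. By \eqref{Vj}, the entries of $U-QU$ are
$f_i-f_{i,t}+QV_{i,t}/R_t\in[0,2/R]$. We have $U-PU=U-QU-\rho\mu(U)$. So
the entries of $U-PU$ are at most $2/R$ in absolute value, and by
\eqref{basic}, $\pi(|U-PU|_1)\le2L\Phi$. Theorem \ref{slow} applies. We
discard the at most $2|G|/R$ concepts which occur in a discarded
coordinate. Since $j'$ is determined by $M_0$, the approximation of
$\partial U$ gives the required approximation of the first term.

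\emph{The second term hardly moves.} Let $w=\min(V_{i,t},1/R_t)$. From
$V_{i,t}\ge QV_{i,t}-QV_{i,t}/R_t$ and $Qw\le\min(QV_{i,t},1/R_t)$ we get
$w-Qw\ge-QV_{i,t}/R_t$. So the negative part of $w-Qw$ has mean at most
$\rho$. By \eqref{basic} its positive part has mean at most $2\rho$, and
$\E(\partial w)^2\le4\rho/R_t$. We may thus evaluate the second term at
$M_0$ instead of $M_1$, with a total error of at most $\sqrt{4L\Phi/R}$ in
$L^2$.

\emph{The third term takes few values.} Call a state \emph{crowded} if it
belongs to more than $R^3$ of the sets $B_{i,k}$. By \eqref{Bsmall}, the
crowded states have probability at most $2\Phi/R$. Discard those $i$ for
which $B_{i,k}$ contains more than $R^5$ uncrowded states. There are at
most $S/R^2\le|G|/R$ of them.

The third term of \eqref{split} vanishes at $M_1$ unless $j<k$ and
$v_{i,k}(M_1)>0$, and then both $M_0$ and $M_1$ lie in $B_{i,k}$. So, when
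neither state is crowded, the vector of third terms takes at most $R^8+1$
values for each $M_0$. When one of them is crowded, we evaluate this
vector at $M_0$ instead of $M_1$. By \eqref{basic} and \eqref{Vj},
$\E(\partial v_{i,t})^2\le2\rho$ for all $i$ and $t$. H\"older's inequality
bounds the error in $L^{4/3}$ by $C(\Phi/R)^{1/4}\sqrt{L\Phi}$. This proves
the claim.

Let $G'$ consist of the concepts which are not discarded for any $k$, and
restrict all vectors to $G'$. Put $Z_{\ell+1}=\hat u$. For each $M_0$ it
takes at most $S+1$ values, and $S\le R_1\Phi(N+1)\le R_{\ell+1}^3$. For
$1\le k\le\ell+1$, let $\mathcal F_k$ be generated by $M_0,Z_1,\dots,Z_k$.
It has at most $R_k^C$ atoms for each value of $M_0$.

Let $\zeta_k=\E[\xi\mid\mathcal F_k]$. Given $M_0$, the direction of
$\zeta_k$ is one of at most $R_k^C$ unit vectors $\omega$, and
$|\zeta_k|\le\E[\max_\omega|\langle\omega,\xi\rangle|\mid\mathcal F_k]$.
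Hoeffding's inequality and a union bound give
\begin{equation}\label{zeta}
\|\zeta_k\|_4\le C\sqrt{\log R_k}.
\end{equation}

Let $Y=(\psi(\hat u_i))_{i\in G'}$ and $Y_k=\E[Y\mid\mathcal F_k]$, so that
$Y_{\ell+1}=Y$. The function $\psi$ extends to a $1$-Lipschitz function on
the line, so \eqref{approx} implies
$$\|Y_{k+1}-Y_k\|_{4/3}\le\|Y-Y_k\|_{4/3}\le CR_k^{-1/40}.$$
Conditioning on $\mathcal F_{k+1}$ and using \eqref{zeta}, we find
\begin{align*}
\E\sum_{i\in G'}g_i(M_0)\,\xi_i\,(Y_{k+1}-Y_k)_i
&\le\Lambda_0\|\zeta_{k+1}\|_4\|Y_{k+1}-Y_k\|_{4/3}\\
&\le C\Lambda_0R_k^{-1/80}.
\end{align*}
The sum of these bounds over $1\le k\le\ell$ is at most $C\Lambda_0$.
Finally $\Var_mY_{1,i}\le\Var_m\hat u_i$, and therefore
$$\E_m[\xi_iY_{1,i}]=\Cov_m(\zeta_{1,i},Y_{1,i})
\le\frac\eta2\Var_m\hat u_i+\frac1{2\eta}\E_m\zeta_{1,i}^2.$$
The variance cancels the one in the definition of $\sigma_i$. Altogether
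$$\sum_{i\in G'}\pi(g_i\sigma_i)
\le C\Lambda_0+\frac{\Lambda_0}{2\eta}\|\zeta_1\|_2^2,$$
and \eqref{zeta} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $R_1\ge12/p$, we have $\sum_{i\in G'}p_i\ge p|G|/2$. Sum
\eqref{success} over $G'$, noting that each state has only one guess. The
two lemmas give
$$\Phi\le C\Lambda_0\eta^{-2}\log R_1
\le C\lambda^LL^2\log(2L\Phi S/|G|).$$
Since $\log(\lambda^LL^2)\le CL$, this implies
$\Phi\le C\lambda^LL^2\big(L+\log(S/|G|)\big)$. As $\Phi=|G|/(N+1)$, the
theorem follows.
\end{proof}

\section{Uniform overlaps}

It remains to prove the lower bound for $\beta=0$. Here the time is spent
on concepts with overlap close to $1$, and we show that a memoryless
learner can attend to essentially only one of them at a time.

Fix $0<\delta<1/4$; constants may now depend on $\delta$ and $F$. Write
$x_i=1-a_i$, and call $i$ \emph{hard} if $n^{-1+\delta}\le x_i\le n^{-\delta}$.
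By \eqref{density},
\begin{equation}\label{hard}
\begin{gathered}
\Prob(i\text{ hard})\le Cn^{-\delta},\\
\E[x_i^{-1};\,i\text{ hard}]=(1-2\delta+o(1))\,\gamma\log n.
\end{gathered}
\end{equation}
Let $T$ and $T_i$ be as before, and let $T_i'$ be the transition matrix
under noise with $X_i$ set to $0$. Thus $T=a_iT_i+x_iT_i'$. With the squared
Hellinger distance $\Hel^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$, define
the \emph{attention} paid to $i$ in the state $m$ as
$$\alpha_i(m)=\min\big\{1,\ \delta^{-2}\Hel^2(T_i(m,\cdot),T_i'(m,\cdot))\big\}.$$
Run the learner on noise, without restarts. Given the overlaps, let
$p_i^0$ be the probability that its guess at time $N$ is $i$, and let $A_i$
be the expectation of $\sum_{t<N}\alpha_i(M_t)$.

\begin{lemma}\label{need}
We have $p_i\le p_i^0+x_iA_i+3\delta$.
\end{lemma}

\begin{proof}
We may assume $x_iA_i\le1$. Modify both $T$ and $T_i$ at the states where
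$\alpha_i=1$: there each chain goes to an absorbing cemetery with
probability $x_i$, and otherwise follows $T_i$. In both chains this can only
decrease the probability of a path which avoids the cemetery. The first
chain reaches the cemetery by time $N$ with probability at most $x_iA_i$.
Let $\epsilon$ be the total variation distance between the two modified
path distributions. Considering the paths which avoid the cemetery and do
not end at $i$, we get
$$1-p_i\ge1-p_i^0-x_iA_i-\epsilon.$$

By convexity, the one-step distances $\Hel^2$ between the modified chains
are at most $x_i\delta^2\alpha_i$. The following standard argument
\cite{kls} converts this into a bound on $\epsilon$. Under the first chain,
let $W_t$ be the likelihood ratio of the second up to time $t$. Let $\tau$ be
the first time at which $W_t>4$, or $N$ if that is earlier. At each step the
conditional mean of $\sqrt{W_t}$ is multiplied by $1-\Hel^2/2$. Hence
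$$\E(1-\sqrt{W_\tau})^2\le2(1-\E\sqrt{W_\tau})\le2\delta^2x_iA_i,$$
and $\epsilon=\E(1-W_N)_+\le2\E|1-\sqrt{W_\tau}|\le3\delta$.
\end{proof}

The attention paid to $i$ does not depend on $a_i$, but it may depend on
the other overlaps. The next lemma controls this dependence.

\begin{lemma}\label{moments}
Fix an integer $k\ge1$. For every state $m$ and all nonnegative functions
$\phi_1,\dots,\phi_k$,
$$\E\sum_{\substack{i_1,\dots,i_k\\ \text{distinct}}}\
\prod_{j=1}^k\alpha_{i_j}(m)\phi_j(a_{i_j})
\le C_k(\log n)^k\prod_{j=1}^k\int\phi_j\,dF.$$
\end{lemma}

\begin{proof}
Constants in this proof may depend on $k$. Let $M$ be the state which
follows $m$ under noise. For a set $B$ of $k$ concepts and $i\in B$, consider
the laws of $M$ obtained by fixing the coordinates $X_B$ in two ways which
differ only at $i$. Let $d_{B,i}$ be the largest value of $\Hel^2$ over such
pairs, truncated at $1$. It does not depend on the overlaps in $B$, and
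$\alpha_i(m)\le\delta^{-2}d_{B,i}$ by convexity.

Fix a compact subinterval of $(0,1)$ of positive $F$-measure, and let $I$ be
the set of concepts with overlap in it. The event $B\subset I$ is independent
of the $d_{B,i}$ and has probability at least $c$. So it suffices to show
that, for any fixed overlaps,
\begin{equation}\label{count}
\sum_{B\subset I,\ |B|=k}\ \prod_{i\in B}d_{B,i}\le C(\log n)^k.
\end{equation}

For $D\subset I$ let $\chi_D=\prod_{i\in D}(X_i-a_i)/\sqrt{a_ix_i}$. For
disjoint $D,D'\subset I$ of size at most $k$, put
$$w(D\mid D')=\sum_{y\in\{0,1\}^{D'}}
\E\Big[\E[\chi_D\mid M,X_{D'}]^2\ \Big|\ X_{D'}=y\Big].$$
By hypercontractivity \cite[Chapter 10]{od}, a polynomial of degree $s$ in
the $X_i$, $i\in I$, satisfies $\|\cdot\|_r\le(Cr)^{s/2}\|\cdot\|_2$ for
$r\ge2$. For an event $\mathcal E$, H\"older's inequality with
$r=2-\log\Prob(\mathcal E)$ then gives
$$\sum_{|D|=s}\E[\chi_D\mid\mathcal E]^2\le C(1-\log\Prob(\mathcal E))^s.$$
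Apply this, with $X_{D'}$ fixed, to each of the $n$ values of $M$, and
average:
\begin{equation}\label{level}
\sum_{|D|=s}w(D\mid D')\le C(\log n)^s\qquad(1\le s\le k).
\end{equation}

Now let $D'\subset B$. The law of $M$ given $X_B=y$ has density
$$1+\sum_{\emptyset\ne D\subset B\setminus D'}
\chi_D(y)\,\E[\chi_D\mid M,X_{D'}=y_{D'}]$$
with respect to its law given $X_{D'}=y_{D'}$. Since
$|\sqrt z-1|\le|z-1|$, the triangle inequality for $\Hel$ shows that
$$d_{B,i}\le C\max_{\emptyset\ne D\subset B\setminus D'}w(D\mid D')
\qquad\text{for every }i\in B\setminus D'.$$
Start with $D'=\emptyset$, choose a maximizing set $D$, add it to $D'$, and
repeat until $B$ is exhausted. This gives an ordered partition
$D_1,D_2,\dots$ of $B$. Use the last inequality for one $i$ in each part, and
bound the other factors by $1$:
$$\prod_{i\in B}d_{B,i}\le C\prod_tw(D_t\mid D_1\cup\dots\cup D_{t-1}).$$
Sum over all sequences of disjoint nonempty sets of total size $k$,
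beginning with the last set and using \eqref{level}. This proves
\eqref{count}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Put $\nu=n^{-\delta/4}$ and $k=\lceil4/\delta\rceil$. Suppose that in some
state the attentions $\alpha_i\le\nu$ paid to hard concepts add up to more
than $\delta$. Then the sum of their products over ordered $k$-tuples of
distinct hard concepts is at least $(\delta-k\nu)^k$. By Lemma \ref{moments},
\eqref{hard} and a union bound over the $n$ states, this exceptional event
has probability at most $Cn(n^{-\delta}\log n)^k\le n^{-2}$.

Call a hard concept $i$ \emph{shared} if some state pays attention greater
than $\nu$ both to $i$ and to another hard concept. By Lemma \ref{moments}
for pairs,
$$\E\sum_{i\text{ shared}}\frac1{x_i}
\le n\,\nu^{-2}\cdot Cn^{-\delta}\log^3n=o(n).$$
Outside the exceptional event, every state pays total attention at most
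$1+\delta$ to the hard concepts which are not shared. The sum of their $A_i$
is then at most $(1+\delta)N$. By Lemma \ref{need} and $\sum_ip_i^0=1$,
$$\sum_{i\text{ hard}}\frac{p_i}{x_i}\le(1+\delta)N+n^{1-\delta}
+3\delta\sum_{i\text{ hard}}\frac1{x_i}+\sum_{i\text{ shared}}\frac1{x_i}.$$
On the exceptional event the left side is at most $n^2$.

Take expectations, using \eqref{hard} and the independence of $p_i$ and
$a_i$. If the learner succeeds with probability at least $1-\Delta$, we obtain
$$(1+\delta)N\ge(1-\Delta-3\delta)(1-2\delta)\,\gamma\,n\log n-o(n\log n).$$
Since $\delta$ is arbitrary, this matches the time taken by enumeration in
section \ref{enum}.
\end{proof}

\begin{thebibliography}{KMSV26}

\bibitem[AHA98]{aha} F.~Aurenhammer, F.~Hoffmann and B.~Aronov,
Minkowski-type theorems and least-squares clustering,
\emph{Algorithmica} 20 (1998).

\bibitem[BOS23]{bos} T.~Berg, O.~Ordentlich and O.~Shayevitz, Statistical
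inference with limited memory: a survey, arXiv:2312.15225.

\bibitem[Bo74]{bo} C.~Borell, Convex measures on locally convex spaces,
\emph{Ark. Mat.} 12 (1974).

\bibitem[BGW20]{bgw} M.~Braverman, S.~Garg and D.~P. Woodruff, The coin
problem with applications to data streams, \emph{Proc. FOCS} (2020).

\bibitem[GHPS26]{ghps} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan, A
unified approach to memory-sample tradeoffs for detecting planted
structures, arXiv:2603.00770.

\bibitem[GW94]{gw} E.~Gibson and K.~Wexler, Triggers, \emph{Linguistic
Inquiry} 25 (1994).

\bibitem[Go67]{go} E.~M. Gold, Language identification in the limit,
\emph{Information and Control} 10 (1967).

\bibitem[HC70]{hc} M.~E. Hellman and T.~M. Cover, Learning with finite
memory, \emph{Ann. Math. Statist.} 41 (1970).

\bibitem[Hi13]{hi} M.~Hino, Upper estimate of martingale dimension for
self-similar fractals, \emph{Probab. Theory Related Fields} 156 (2013).

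\bibitem[KLS86]{kls} Yu.~M. Kabanov, R.~Sh. Liptser and A.~N. Shiryaev, On
the variation distance for probability measures defined on a filtered
space, \emph{Probab. Theory Related Fields} 71 (1986).

\bibitem[KMSV26]{kmsv} J.~Kleinberg, A.~Mehrotra, A.~Saberi and
G.~Velegkas, On language generation in the limit with bounded memory,
arXiv:2605.30324.

\bibitem[KR01a]{kr} N.~L. Komarova and I.~Rivin, Mathematics of learning,
arXiv:math/0105235.

\bibitem[KR01b]{kr1} N.~L. Komarova and I.~Rivin, Harmonic mean, random
polynomials and stochastic matrices, arXiv:math/0105236.

\bibitem[Kr80]{kry} N.~V. Krylov, \emph{Controlled Diffusion Processes},
Springer, 1980.

\bibitem[NB96]{nb} P.~Niyogi and R.~C. Berwick, A language learning model
for finite parameter spaces, \emph{Cognition} 61 (1996).

\bibitem[NKN01]{nkn} M.~A. Nowak, N.~L. Komarova and P.~Niyogi, Evolution of
universal grammar, \emph{Science} 291 (2001).

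\bibitem[OD14]{od} R.~O'Donnell, \emph{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem[Ri02]{ri} I.~Rivin, The performance of the batch learner algorithm,
arXiv:cs/0201009.

\bibitem[Sh14]{sh} O.~Shamir, Fundamental limits of online and distributed
algorithms for statistical learning and estimation, \emph{Proc. NIPS}
(2014), arXiv:1311.3494.

\bibitem[WC80]{wc} K.~Wexler and P.~Culicover, \emph{Formal Principles of
Language Acquisition}, MIT Press, 1980.

\end{thebibliography}

\end{document}
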